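\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\hat}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\Var}{Var}

\title{A Chaining Prior for Online Nonparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
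\maketitle

\begin{abstract}
\citet{GG15} showed that an explicit forecaster attains a Dudley-type regret bound for online regression with the square loss. We give a short, self-contained proof of this result under the same assumptions, with smaller constants and a simpler forecaster: a single exponentially weighted average of finitely many fixed functions. The chaining is moved into the prior, which deletes the links of a chain at random and rescales the remaining ones so as to preserve the mean. The entropy integral then comes out of a variance computation. No gradients and no learning at small scales are needed.
\end{abstract}

\section{Introduction}

In online regression, an arbitrary sequence of pairs $(x_t,y_t)\in\cX\times\R$ is disclosed one pair at a time. In round $t$ the forecaster sees $x_t$, announces a number $\hat y_t$, and only then learns $y_t$. After $T$ rounds it is compared with a nonempty class $\cF\subseteq\R^{\cX}$ through the regret
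\[
\Reg_T(\cF)\eqdef\sum_{t=1}^T(y_t-\hat y_t)^2-\inf_{f\in\cF}L(f)\,,
\qquad\text{where}\quad
L(f)\eqdef\sum_{t=1}^T\bigl(y_t-f(x_t)\bigr)^2 .
\]
Suppose that the observations and the functions in $\cF$ are bounded by $B$ in absolute value, and that $\cF$ has finite covering numbers $\cN_\infty(\cF,\epsilon)$ in the sup norm (see Section~\ref{sec:def}). The main result of \citet[Theorem~2]{GG15} provides, for each $\gamma\in(B/T,B)$, an explicit forecaster such that
\begin{equation}\label{eq:GG}
\Reg_T(\cF)\le B^2\bigl(5+50\log\cN_\infty(\cF,\gamma)\bigr)
+120B\sqrt T\int_0^{\gamma/2}\sqrt{\log\cN_\infty(\cF,\epsilon)}\,d\epsilon\,.
\end{equation}
When the entropy is $\cO(\epsilon^{-p})$ with $p\in(0,2)$, taking $\gamma$ of order $T^{-1/(p+2)}$ gives a regret of $\cO(T^{p/(p+2)})$. For H\"older balls on $[0,1]$ with regularity $\beta>1/2$, this is the optimal rate $T^{1/(2\beta+1)}$.

We prove \eqref{eq:GG}, with $4,8,48$ in place of $5,50,120$, for the classical Exponentially Weighted Average forecaster (EWA) started from a suitable prior.

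\subsection{Why an unbiased approximation is enough}

Running EWA on an $\epsilon$-net of $\cF$, in the manner of \citet{Vov06}, gives a bound of order $B^2\log\cN_\infty(\cF,\epsilon)+BT\epsilon$, and thus only the rate $T^{p/(p+1)}$. The term $BT\epsilon$ is the price of replacing $f$ with a net point $h$. It comes from the first sum in
\[
L(h)-L(f)=2\sum_{t=1}^T\bigl(f(x_t)-y_t\bigr)\,(h-f)(x_t)+\sum_{t=1}^T(h-f)(x_t)^2 .
\]
If $h$ is random with mean $f$, that sum has mean zero whatever the observations are, and only a variance remains. We therefore look for a random finite set, of small expected log-cardinality, that contains a low-variance and essentially unbiased estimate of every $f\in\cF$. Its elements need not belong to $\cF$.

\subsection{Constructing a prior by thinning a chain}

Following \citet{Dud67}, write a fine approximation of $f$ as a coarse one plus a sum of increments. The $k$-th increment has size about $\epsilon_k=\gamma/2^k$ and ranges over a set of log-cardinality about $\log\cN_\infty(\cF,\epsilon_k)$. Now toss one coin per scale. With probability $q_k$, keep the $k$-th increment and multiply it by $1/q_k$; otherwise delete it. The mean is unchanged, and up to constants the $k$-th scale costs at most
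\[
\underbrace{q_k\,B^2\log\cN_\infty(\cF,\epsilon_k)}_{\text{size of the set}}
\;+\;\underbrace{T\epsilon_k^2\,(1-q_k)/q_k}_{\text{variance}}\,.
\]
A suitable $q_k$ bounds both terms by a multiple of $B\epsilon_k\sqrt{T\log\cN_\infty(\cF,\epsilon_k)}$. Summing over $k$ gives the integral in \eqref{eq:GG}.

\subsection{Related work and contributions}

\paragraph{Earlier chaining algorithms}
\citet{RS14} obtained bounds of the form \eqref{eq:GG} non-constructively, in terms of the smaller sequential entropy. The constructive chaining arguments that we know of all place an online learner at each scale, as \citet{CL99} did for linear losses. \citet{GG15} run a multi-variable Exponentiated Gradient algorithm around each point of a $\gamma$-net, and then aggregate these learners with EWA. For Lipschitz losses, \citet{CGGG17} use a tree of learners, each of which takes its children as experts. \citet{LGW25} handle H\"older classes with a gradient method at each node of a tree, and \citet{LS26} run one experts algorithm per increment in a classification problem. In another direction, \citet{KKM16} showed that EWA on a single net is nearly optimal for isotonic regression, where a special property of the best isotonic fit cancels the first-order term above.

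\paragraph{Origin of the ingredients}
The nets, the increments and the comparison of a sum with an integral are standard, and we use them as \citet{GG15} do. The analysis of EWA goes back to \citet{Vov90} and \citet{KW99}. Randomizing a telescoping sum without changing its mean is the debiasing technique of \citet{McL11} and \citet{RG15}. The balance between cost and variance is that of multilevel Monte Carlo \citep{Gil08}, which \citet{ZHL25} apply to gradient compression. Unbiased sparse approximation is Maurey's method \citep{Pis81}, and convex combinations of rescaled chaining increments appear in \citet[Section~2.1]{Tal05}. Comparing exponential weights with a distribution centered at the competitor is familiar from linear regression \citep{DT08,Ger13}. What we have not found in the literature is the use of a thinned chain as a prior, and the resulting proof of \eqref{eq:GG}.

\paragraph{Contribution and outline}
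The original proof of \eqref{eq:GG} combines two different regret bounds. At the coarse scale it uses the exp-concavity bound for EWA. At the fine scales it linearizes the loss, bounds the intermediate predictions and the partial gradients, tunes one learning rate per scale, and applies the $\sqrt{T\log N}$ experts bound, which rests on Hoeffding's lemma. We keep only the exp-concavity bound, proved in Section~\ref{sec:EWA}. In Section~\ref{sec:main}, the whole fine-scale analysis is replaced with the variance of a sum of independent Bernoulli variables. Section~\ref{sec:design} records a by-product for known inputs.

Theorem~2 of \citet{GG15} is phrased for their own forecaster. We establish the same guarantee for an explicit deterministic forecaster with the same inputs $(\cF,B,T,\gamma)$, and we do not reanalyze their update rule: replacing it is part of the simplification.

\subsection{Some notation}\label{sec:def}

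Let $\norm f_\infty\eqdef\sup_{x\in\cX}|f(x)|$. A \emph{proper $\epsilon$-net} of $\cF$ is a subset of $\cF$ that has a point within distance $\epsilon$ of each $f\in\cF$. We write $\cN_\infty(\cF,\epsilon)$ for the least size of such a net and abbreviate
\[
H(\epsilon)\eqdef\log\cN_\infty(\cF,\epsilon)\,.
\]
The function $H$ is nonincreasing, and $\cF$ is \emph{totally bounded} if $H$ is finite on $(0,\infty)$. Finally, $[z]_B$ denotes the point of $[-B,B]$ closest to $z\in\R$.

\section{Exponential Weights with a Chaining Prior}

We first bound the loss of EWA when its prior comes from a random finite set. We then choose that set. Throughout, the data are fixed and $\E$ is a finite weighted sum, so that nothing is ever sampled.

\subsection{Preliminary: exponential weights on a random finite set}\label{sec:EWA}

Let $\mu$ be a finitely supported probability distribution on $\R^{\cX}$, and set $\eta\eqdef1/(8B^2)$. \emph{EWA with prior $\mu$} predicts
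\begin{equation}\label{eq:EWA}
\hat y_t\eqdef\frac{\sum_h w_t(h)\,[h(x_t)]_B}{\sum_h w_t(h)}\,,
\qquad
w_t(h)\eqdef\mu(h)\exp\Bigl(-\eta\sum_{s<t}\bigl(y_s-[h(x_s)]_B\bigr)^2\Bigr).
\end{equation}
The next lemma is the usual bound for exp-concave losses \citep[Section~3.3]{CL06}, followed by Jensen's inequality.

\begin{lemma}\label{lem:EWA}
Let $\xi$ be a random variable with finitely many values. To each value attach a finite set $\cH^\xi\subseteq\R^{\cX}$ and an element $h^\xi\in\cH^\xi$. Let $\mu$ be the distribution obtained by drawing $\xi$ and then a uniform element of $\cH^\xi$. If $\max_{t\le T}|y_t|\le B$, then EWA with prior $\mu$ satisfies
\[
\sum_{t=1}^T(y_t-\hat y_t)^2\le\E\bigl[L(h^\xi)\bigr]+8B^2\,\E\bigl[\log\card\cH^\xi\bigr].
\]
\end{lemma}

\begin{proof}
Let $W_t\eqdef\sum_h w_t(h)$, so that $W_1=1$. The function $u\mapsto e^{-\eta u^2}$ is concave where $2\eta u^2\le1$, that is, on $[-2B,2B]$. Jensen's inequality thus gives $W_{t+1}/W_t\le e^{-\eta(y_t-\hat y_t)^2}$. Multiplying over $t$, and noting that clipping $h(x_t)$ does not increase its distance to $y_t$, we get
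\[
\exp\Bigl(-\eta\sum_{t=1}^T(y_t-\hat y_t)^2\Bigr)\ge W_{T+1}
\ge\sum_h\mu(h)\,e^{-\eta L(h)}
\ge\E\biggl[\frac{e^{-\eta L(h^\xi)}}{\card\cH^\xi}\biggr].
\]
The last step keeps only the term $h^\xi$ in the average over $\cH^\xi$. Now take logarithms and use $\log\E[Z]\ge\E[\log Z]$.
\end{proof}

The bound involves the loss of the \emph{unclipped} function $h^\xi$, however large that function is. Clipping will therefore create no bias below.

\subsection{The chaining prior}\label{sec:main}

Fix $\gamma>0$ and an integer $K\ge1$, and set $\epsilon_k\eqdef\gamma/2^k$. For $k=0,\dots,K$, choose a proper $\epsilon_k$-net of $\cF$ of least size, and let $\pi_k(f)$ be a point of this net closest to $f\in\cF$. For $k=1,\dots,K$, put
\begin{equation}\label{eq:q}
a_k\eqdef3\epsilon_k\sqrt T\,,\qquad
b_k\eqdef4B\sqrt{H(\epsilon_k)}\,,\qquad
q_k\eqdef\frac{a_k}{a_k+b_k}\in(0,1]\,.
\end{equation}
Let $\xi=(\xi_1,\dots,\xi_K)$ have independent Bernoulli coordinates with $\E[\xi_k]=q_k$. Define the \emph{thinned chains}
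\begin{equation}\label{eq:chain}
f^\xi\eqdef\pi_0(f)+\sum_{k=1}^K\frac{\xi_k}{q_k}\bigl(\pi_k(f)-\pi_{k-1}(f)\bigr),
\qquad
\cF^\xi\eqdef\bigl\{f^\xi: f\in\cF\bigr\}.
\end{equation}
Each set $\cF^\xi$ is finite. The \emph{chaining prior} is the distribution obtained by drawing $\xi$ and then a uniform element of $\cF^\xi$. Our forecaster is \eqref{eq:EWA} with this prior.

\begin{theorem}\label{thm:main}
Let $B>0$ and $T\ge1$. Suppose that $\max_{t\le T}|y_t|\le B$, that $\sup_{f\in\cF}\norm f_\infty\le B$, and that $\cF$ is totally bounded. For any $\gamma>0$ and $K\ge1$, EWA with the chaining prior satisfies
\begin{equation}\label{eq:general}
\Reg_T(\cF)\le4BT\epsilon_K+8B^2H(\gamma)
+48B\sqrt T\int_{\epsilon_K/2}^{\gamma/2}\sqrt{H(\epsilon)}\,d\epsilon\,.
\end{equation}
In particular, if $\gamma>B/T$ and $K=\lceil\log_2(\gamma T/B)\rceil$, then $\epsilon_K\le B/T$ and
\begin{equation}\label{eq:main}
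\Reg_T(\cF)\le B^2\bigl(4+8\log\cN_\infty(\cF,\gamma)\bigr)
+48B\sqrt T\int_0^{\gamma/2}\sqrt{\log\cN_\infty(\cF,\epsilon)}\,d\epsilon\,.
\end{equation}
\end{theorem}

Inequality \eqref{eq:main} implies \eqref{eq:GG} for every $\gamma\in(B/T,B)$, and hence the rates quoted in the introduction. Inequality \eqref{eq:general} also covers divergent entropy integrals. If $H(\epsilon)=\cO(\epsilon^{-p})$ with $p>2$, taking $\gamma=B$ and $\epsilon_K$ of order $T^{-1/p}$ gives a regret of $\cO(T^{1-1/p})$.

\begin{remark}
In a remark after their Theorem~2, \citet{GG15} indicate that the constants $8$ and $48$ can be reached by adding clipping and Lipschitzification steps to their algorithm. They also mention the case $p>2$. They leave out both proofs.
\end{remark}

\begin{remark}
Like their general algorithm, ours maintains too many weights to be practical for nonparametric classes. Their efficient variants for H\"older classes are separate results, which we do not revisit.
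\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $f\in\cF$. We apply Lemma~\ref{lem:EWA} with $\cH^\xi=\cF^\xi$ and $h^\xi=f^\xi$, and bound its two terms in turn.

\medskip\noindent
\emph{Part 1: size of the random set.}
As $f'$ ranges over $\cF$, the function $\pi_0(f')$ takes at most $e^{H(\gamma)}$ values, and $\pi_k(f')-\pi_{k-1}(f')$ takes at most $e^{H(\epsilon_k)+H(\epsilon_{k-1})}\le e^{2H(\epsilon_k)}$ values. Only the increments with $\xi_k=1$ appear in \eqref{eq:chain}, so $\log\card\cF^\xi\le H(\gamma)+2\sum_k\xi_kH(\epsilon_k)$. Taking expectations and using $q_kb_k\le a_k$,
\begin{equation}\label{eq:size}
8B^2\,\E\bigl[\log\card\cF^\xi\bigr]
\le8B^2H(\gamma)+\sum_{k=1}^Kq_kb_k^2
\le8B^2H(\gamma)+\sum_{k=1}^Ka_kb_k\,.
\end{equation}

\noindent
\emph{Part 2: loss of the thinned chain.}
Write $g_k\eqdef\pi_k(f)-\pi_{k-1}(f)$. Since $\norm{g_k}_\infty\le\epsilon_k+\epsilon_{k-1}=3\epsilon_k$, we have $\sum_tg_k(x_t)^2\le a_k^2$. The variables $\xi_k/q_k$ are independent, with mean $1$ and variance $(1-q_k)/q_k=b_k/a_k$. In particular $\E[f^\xi]=\pi_K(f)$, by telescoping. The identity $\E[(y-Z)^2]=(y-\E[Z])^2+\Var(Z)$, applied in each round, now gives
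\begin{equation}\label{eq:loss}
\E\bigl[L(f^\xi)\bigr]
=L\bigl(\pi_K(f)\bigr)+\sum_{k=1}^K\frac{b_k}{a_k}\sum_{t=1}^Tg_k(x_t)^2
\le L(f)+4BT\epsilon_K+\sum_{k=1}^Ka_kb_k\,.
\end{equation}
In the inequality we also used that $z\mapsto(y_t-z)^2$ is $4B$-Lipschitz on $[-B,B]$, where both $f$ and $\pi_K(f)$ take their values.

\medskip\noindent
Finally, since $H$ is nonincreasing,
\[
2a_kb_k=24B\sqrt T\,\epsilon_k\sqrt{H(\epsilon_k)}
\le48B\sqrt T\int_{\epsilon_k/2}^{\epsilon_k}\sqrt{H(\epsilon)}\,d\epsilon\,,
\]
and these $K$ intervals tile $[\epsilon_K/2,\gamma/2]$. Adding \eqref{eq:size} and \eqref{eq:loss} and taking the infimum over $f\in\cF$ proves \eqref{eq:general}.
\end{proof}

\section{An empirical entropy bound for known inputs}\label{sec:design}

The proof above makes little use of the sup norm. Suppose that the points $x_1,\dots,x_T$ are given in advance, with their multiplicities but not their order. The forecaster then knows the seminorm $\norm h_2\eqdef\bigl(\frac1T\sum_th(x_t)^2\bigr)^{1/2}$. The corresponding proper covering numbers $\cN_2(\cF,\epsilon)$ are finite for every uniformly bounded class.

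\begin{corollary}\label{cor:design}
Suppose that $\max_{t\le T}|y_t|\le B$ and $\sup_{f\in\cF}\norm f_\infty\le B$. If the chaining prior is built with $\norm\cdot_2$ in place of $\norm\cdot_\infty$, then \eqref{eq:general} and \eqref{eq:main} hold with $\cN_2$ in place of $\cN_\infty$.
\end{corollary}

\begin{proof}
Distances entered the proof only through the bounds $\sum_tg_k(x_t)^2\le a_k^2$ and $\sum_t|\pi_K(f)(x_t)-f(x_t)|\le T\epsilon_K$. The first now follows from the triangle inequality for $\norm\cdot_2$, and the second from the Cauchy--Schwarz inequality.
\end{proof}

For example, let $\cF$ be the class of nondecreasing functions from $\R$ to $[0,1]$, and let $y_t\in[0,1]$. By \citet[Theorem~2.7.5]{VW96}, there is an absolute constant $C$ such that, for every $\epsilon>0$ and every probability measure $Q$, this class is covered by at most $e^{C/\epsilon}$ brackets of width $\epsilon$ in $L^2(Q)$. Picking one member of $\cF$ from each bracket that contains one shows that $\log\cN_2(\cF,\epsilon)\le C/\epsilon$. For $T\ge2$, Corollary~\ref{cor:design} with $B=1$ and $\gamma=T^{-1/3}$ yields
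\[
\Reg_T(\cF)\le4+\bigl(8C+48\sqrt{2C}\bigr)\,T^{1/3},
\]
and projecting the predictions onto $[0,1]$ preserves this bound. This matches the $\Omega(T^{1/3})$ lower bound of \citet{KKM16} for online isotonic regression. Their upper bound has an extra factor $(\log T)^{2/3}$, but it is attained by an efficient algorithm.

\begin{thebibliography}{99}\small

\bibitem[Cesa-Bianchi and Lugosi(1999)]{CL99}
N.~Cesa-Bianchi and G.~Lugosi. On prediction of individual sequences. \emph{Annals of Statistics}, 27(6):1865--1895, 1999.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL06}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Cesa-Bianchi et~al.(2017)]{CGGG17}
N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile, and S.~Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In \emph{COLT}, 2017. arXiv:1702.08211.

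\bibitem[Dalalyan and Tsybakov(2008)]{DT08}
A.~Dalalyan and A.~B. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. \emph{Machine Learning}, 72:39--61, 2008.

\bibitem[Dudley(1967)]{Dud67}
R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis}, 1(3):290--330, 1967.

\bibitem[Gaillard and Gerchinovitz(2015)]{GG15}
P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. In \emph{COLT}, PMLR 40:764--796, 2015. arXiv:1502.07697.

\bibitem[Gerchinovitz(2013)]{Ger13}
S.~Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. \emph{Journal of Machine Learning Research}, 14:729--769, 2013.

\bibitem[Giles(2008)]{Gil08}
M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3):607--617, 2008.

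\bibitem[Kivinen and Warmuth(1999)]{KW99}
J.~Kivinen and M.~K. Warmuth. Averaging expert predictions. In \emph{EuroCOLT}, 1999.

\bibitem[Kot{\l}owski et~al.(2016)]{KKM16}
W.~Kot{\l}owski, W.~M. Koolen, and A.~Malek. Online isotonic regression. In \emph{COLT}, 2016. arXiv:1603.04190.

\bibitem[Liautaud et~al.(2025)]{LGW25}
P.~Liautaud, P.~Gaillard, and O.~Wintenberger. Minimax-optimal and locally-adaptive online nonparametric regression. In \emph{ALT}, 2025. arXiv:2410.03363.

\bibitem[Livni and Singla(2026)]{LS26}
R.~Livni and S.~Singla. Adversarial online classification with a preview. arXiv:2608.29503, 2026.

\bibitem[McLeish(2011)]{McL11}
D.~McLeish. A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods and Applications}, 17(4):301--315, 2011.

\bibitem[Pisier(1981)]{Pis81}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. In \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}. \'Ecole Polytechnique, 1981.

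\bibitem[Rakhlin and Sridharan(2014)]{RS14}
A.~Rakhlin and K.~Sridharan. Online nonparametric regression. In \emph{COLT}, 2014. arXiv:1402.2594.

\bibitem[Rhee and Glynn(2015)]{RG15}
C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63(5):1026--1043, 2015.

\bibitem[Talagrand(2005)]{Tal05}
M.~Talagrand. \emph{The Generic Chaining}. Springer, 2005.

\bibitem[van der Vaart and Wellner(1996)]{VW96}
A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Vovk(1990)]{Vov90}
V.~Vovk. Aggregating strategies. In \emph{COLT}, 1990.

\bibitem[Vovk(2006)]{Vov06}
V.~Vovk. Metric entropy in competitive on-line prediction. arXiv:cs/0609045, 2006.

\bibitem[Zukerman et~al.(2025)]{ZHL25}
Z.~Zukerman, B.~Hamoud, and K.~Y. Levy. Beyond communication overhead: a multilevel Monte Carlo approach for mitigating compression bias in distributed learning. In \emph{ICML}, 2025. arXiv:2507.05508.

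\end{thebibliography}

\end{document}
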